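# Who Is Doing the Excluding? Small Interventions and the Choice of a Stable Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Carrington and Marbach showed, for a game of content consumers and equally able producers on a circle, that an equilibrium of narrow communities that includes everybody is unstable. We ask where this instability can lead, and whether anyone can choose the outcome. We let every community boundary follow their adjustment rule, with sizes kept non-negative by projection, and determine exactly which stable community structures are limits of arbitrarily small perturbations of the inclusive equilibrium. Every feasible number of surviving communities occurs. If the initial communities have at most half the stable width, then every stable structure occurs, with any gaps and any producer masses, up to a rotation by at most half an initial community. Moreover, each of these outcomes can be brought about exactly by an arbitrarily small group of agents at a single boundary, who follow a fixed schedule for an arbitrarily short time.

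## 1 Introduction

Social exclusion can be explained in two ways. It can be the result of somebody's actions, in which case one wants to identify who is responsible [2]. Or it can be a property of the social structure, which appears whatever individuals intend. Li, Carrington and Marbach [11] gave a formal argument for the second view. In their model of an information network, an equilibrium of narrow communities that includes all agents is destroyed by a small displacement of one boundary, whereas certain equilibria with excluded agents withstand such a displacement.

That analysis is local, and does not follow the network once it has left the inclusive equilibrium. This raises two questions: a) which stable community structures can the collapse of inclusion lead to, and b) can anybody choose among them? The answers matter because stable structures differ widely. In the same network, one may exclude almost nobody and another almost everybody.

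To study these questions we keep the game of [11] and apply its adjustment rule to all boundaries at once. Our first main result is that only two things restrict the outcome: the number of initial communities, and the conservation of the mean position of the boundaries. Every stable structure that respects them is the exact limit of arbitrarily small perturbations. Our second main result is that the perturbation need not be spread over the network. The agents within distance $\epsilon$ of one boundary can produce each of these outcomes by acting for time $\epsilon$, without paying or observing anyone.

As an example, take 100 communities whose width is just below the stable width, in the ratio $1:1.01$. A sufficiently small perturbation in almost any fixed direction removes every second community and excludes $49.5\%$ of the consumers. Yet an arbitrarily small group at one boundary can select any number of survivors from 1 to 99, and thereby exclude as little as $0.01\%$ or as much as $98.99\%$. In this model, then, the two explanations are compatible. The instability is structural, but a few agents can decide who is excluded.

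Section 2 reviews related work and Section 3 recalls the game. Section 4 defines the dynamics, and Section 5 states the results. The proofs are in the appendices.

## 2 Related Work

The game that we use is due to Marbach [13] and Carrington and Marbach [5]. The closest work is [11]. It considers equally spaced, identical communities, perturbs the boundary between two of them, and holds all other boundaries fixed. It decides whether the perturbation dies out, but not which structures can arise when it does not. We know of no earlier description of this set of outcomes.

Steering a game to a chosen outcome has been studied in other settings. Zhang et al. [15] steer no-regret learners through a mediator who observes the play and can pay every player. Zhang, Du and Dong [16] treat the steering of regularized learners as a controllability problem. Balcan, Blum and Mansour [3] show that small repeated disturbances can greatly worsen the outcome of a potential game. In our setting the intervention is confined to an arbitrarily small place and time, so the target has to be reached by the uncontrolled dynamics.

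The dynamics resemble one-dimensional coarsening models, where large cells absorb small ones [9, 10]. Those models have one size per cell and delete a cell that vanishes, whereas a community has two sizes. The loss of every second community under a generic perturbation is an instance of the spatial period doubling known in economic geography [1].

Our proofs borrow several ideas. Finding connecting orbits through a map between spheres that must be onto goes back at least to Brunovský and Fiedler [4], who treat scalar reaction–diffusion equations. We need a different map, since our targets form a continuum and trajectories can be caught by intermediate equilibria. We also use Łojasiewicz's argument for the finite length of gradient trajectories [12], the generation of new control directions by fast oscillation (see [6]), and the instability bootstrap of Guo and Strauss [8].

## 3 Background

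### 3.1 Communities and Utilities

We recall the model of [5, 11]. Topics form a circle $\mathcal R$ of length $2L$ with arc distance $d$. Each point of $\mathcal R$ is the center of interest of one consumer and one producer. The function $f$ gives a consumer's interest in a topic as a function of its distance, and $g$ gives a producer's ability in the same way. Reading an item costs $c>0$. Consumers and producers have budgets $E_p>0$ and $E_q>0$.

**Assumption 1.** The function $g$ is a constant $g_0\in(0,1]$. The function $f:[0,\infty)\to[0,1]$ is non-increasing, and $g_0f(l_d^*)=c$ for some $l_d^*\in(0,L)$. On $[0,l_d^*]$ the function $f$ is twice continuously differentiable with $f'<0$.

This covers the function $f(r)=\max\{0,f_0-ar\}$ of [11] whenever $l_d^*=f_0/a-c/(ag_0)$ lies in $(0,L)$.

A community $C=(C_d,C_s)$ has a set $C_d$ of consumers and a set $C_s$ of producers, who spend their whole budgets in it. If its content is on the topic $y_C$, the utilities of a consumer $y$ and of a producer are

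$$U_C^{(d)}(y)=E_pE_q\,|C_s|\,\big[g_0f(d(y_C,y))-c\big],\qquad U_C^{(s)}=E_pE_q\int_{C_d}\big[g_0f(d(y_C,y))-c\big]\,dy .$$

An agent outside all communities has utility zero.

We call $D=2l_d^*$ the *stable width*. Suppose that $C_d$ is an arc of length $\ell\le D$. Among all sets of measure $\ell$, the arc centered at $y_C$ maximizes the integral of $f(d(y_C,\cdot))$, so the producers choose the midpoint of $C_d$ as their topic. We use the same choice for $\ell=0$. Put

$$w(\ell)=E_pE_q\big[g_0f(\ell/2)-c\big],\qquad W(\ell)=\int_0^\ell w(r)\,dr .$$

A consumer at either end of $C_d$ then obtains $|C_s|\,w(\ell)\ge0$, and a producer obtains $W(\ell)\ge 0$.

### 3.2 The Inclusive Equilibrium

Fix an integer $N$ with $L_C=L/N<l_d^*$, and put $\rho=2L_C<D$. Cut the circle into $N$ arcs of length $\rho$, and let the consumers and producers of each arc form a community. This is the Nash equilibrium $\mathcal C(L_C,L_C)$ that is shown in [11] to be unstable for linear $f$. We call it the *inclusive equilibrium*. Assumption 1 and the inequality $L_C<l_d^*$ are in force throughout.

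## 4 Stable and Reachable Community Structures

### 4.1 Boundary Dynamics

A *state* is a vector $x=(b_1,\dots,b_N,p_1,\dots,p_N)\in\mathbb R^{2N}$, extended by $b_{i+N}=b_i+2L$ and $p_{i+N}=p_i+2L$. Community $i$ has the consumers $[b_{i-1},b_i)$ and the producers $[p_{i-1},p_i)$. Its *sizes* are

$$\ell_i=b_i-b_{i-1},\qquad s_i=p_i-p_{i-1}.$$

The state space $X$ is given by $0\le\ell_i\le D$ and $s_i\ge0$. A community is *active* if $s_i>0$, and *empty* if $\ell_i=s_i=0$. The consumers of an inactive community receive no content, and these are the *excluded* agents. The inclusive equilibrium is the state $x^0$ with $b_i^0=p_i^0=i\rho$.

Write $u_i=s_iw(\ell_i)$ and $W_i=W(\ell_i)$. In [11] a boundary moves at a speed equal to the difference between the utilities that the agent on it obtains in the two adjacent communities. At all boundaries together, this rule reads

$$\dot b_i=u_i-u_{i+1},\qquad \dot p_i=W_i-W_{i+1}. \tag{1}$$

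The truncation of negative utilities in [11] plays no role on $X$.

Since [11] is local, it does not specify what happens when a size reaches zero. We use the standard projection rule [7, 14]. The velocity $v(x)$ is the vector closest to the right-hand side of (1), in the Euclidean norm, among those that do not decrease a size that is zero. Thus boundaries that would cross move together. A community that has lost its producers but still has an audience can attract producers again.

Appendix B shows that $\dot x=v(x)$ has a unique solution $\varphi_t(x)\in X$ from each initial state, and that $\varphi_\infty(x)=\lim_{t\to\infty}\varphi_t(x)$ exists.

**Definition 1.** A state $x^*$ is *stable* if trajectories that start sufficiently close to $x^*$ remain in any prescribed neighborhood of $x^*$. A stable state $x^*$ is *reachable* if every neighborhood of $x^0$ contains a state $x$ with $\varphi_\infty(x)=x^*$.

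As with neutral stability in [11], we do not require a perturbed trajectory to return exactly to $x^*$.

### 4.2 Interventions at One Boundary

The perturbation in [11] displaces the consumer boundary and the producer boundary between two communities. We let the agents there make a sequence of such displacements.

**Definition 2.** An *$\epsilon$-intervention* is a pair of piecewise continuous functions $\delta_d,\delta_s:[0,\epsilon]\to[-\epsilon,\epsilon]$, where a jump at time $\epsilon$ is allowed. The network starts at $x^0$. For $t\le\epsilon$ we set $b_0=\delta_d(t)$ and $p_0=\delta_s(t)$, while the boundaries $1,\dots,N-1$ obey (1), and the state must remain in the interior of $X$. The *outcome* is $\varphi_\infty(x(\epsilon))$.

Only agents within distance $\epsilon$ of the topic $0$ depart from the adjustment rule, and after time $\epsilon$ nobody does. By symmetry, any other boundary would serve equally well.

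## 5 Results

We begin by identifying the possible targets.

**Proposition 1.** A state is stable if and only if every active community has $\ell_i=D$.

Proposition 1 is proved in Appendix C. The *structure* $\mathcal C$ of a stable state consists of the $k\geq1$ disjoint consumer arcs of its active communities, each of length $D$, together with their producer masses. These masses are positive and sum to $2L$. Since producers are interchangeable, we do not record their positions.

We call any such family of arcs and masses a *stable structure*. It is a Nash equilibrium, because producers obtain the largest possible utility $W(D)$ and no consumer obtains a positive utility from a community other than its own. It excludes the fraction $1-k\,l_d^*/L$ of the consumers.

The first main result determines which stable states the collapse of inclusion can produce.

**Proposition 2.** A stable state $x^*$ is reachable if and only if

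$$\sum_{i=1}^N b_i^*=\sum_{i=1}^N b_i^0\qquad\text{and}\qquad \sum_{i=1}^N p_i^*=\sum_{i=1}^N p_i^0 . \tag{2}$$

The proof is in Appendix D. Every list of sizes belongs to exactly one state that satisfies (2). So one can prescribe which communities survive, how many producers each of them has, and how many consumers are left in each of the others, subject only to Proposition 1 and the definition of $X$.

The map $\varphi_\infty$ is continuous wherever its value is stable (Lemma B.4). Hence a random perturbation with a positive density near zero ends in any given neighborhood of a reachable state with positive probability.

We next express Proposition 2 in terms of structures. A stable structure is *reachable* if it is the structure of a reachable state. If $\mathcal C$ has gaps of lengths $\gamma_1,\dots,\gamma_k\ge0$ between consecutive arcs, put

$$n(\mathcal C)=k+\sum_{j=1}^k\lceil\gamma_j/D\rceil .$$

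**Proposition 3.** Let $\mathcal C$ be a stable structure.

a) Some rotation of $\mathcal C$ is reachable if and only if $N\ge n(\mathcal C)$. In that case a rotation by at most $L_C$ suffices.

b) If $\mathcal C$ has a gap of length $\gamma>0$ and $N\ge n(\mathcal C)+2L/\gamma$, then $\mathcal C$ itself is reachable.

c) All stable structures are reachable up to rotation if and only if $N\ge2\lceil L/l_d^*\rceil-2$. This holds in particular when $L_C\le l_d^*/2$.

d) For every integer $k$ with $1\le k\le L/l_d^*$, some stable structure with $k$ communities is reachable.

Proposition 3 is proved in Appendix E. By part b), every stable structure with exclusion arises exactly from all sufficiently fine inclusive equilibria.

The second main result shows that one boundary is enough to select the outcome.

**Proposition 4.** A stable state is reachable if and only if, for every $\epsilon>0$, it is the outcome of an $\epsilon$-intervention.

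The proof is in Appendix F. It relies on a nonlinear effect. To first order, an intervention displaces the boundaries $i$ and $-i$ by the same amount, so about half of the directions are missing. The consumers and producers in the group obtain these directions by switching communities in step with each other.

The last result shows how different the outcome of an undirected perturbation can be.

**Proposition 5.** Let $N$ be even and $l_d^*/2\le L_C<l_d^*$. For every $\xi\in\mathbb R^{2N}$ outside one hyperplane, and all sufficiently small $\epsilon>0$ (depending on $\xi$), the state $\varphi_\infty(x^0+\epsilon\xi)$ is stable and exactly every second community is active. The excluded fraction is $1-l_d^*/(2L_C)$.

Proposition 5 is proved in Appendix G. Together with Propositions 3 d) and 4, it gives the example of Section 1, where $L=N=100$ and $l_d^*=1.01$.

## 6 Conclusions

We have determined all stable structures that can follow from the instability found in [11], and shown that an arbitrarily small group at one boundary can choose among them. Such a group can leave the network with a single community. It can also hold exclusion to the lowest level that stability permits, which is zero when $L/l_d^*$ is an integer.

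The results concern equally able producers on a circle, with the projection rule of Section 4.1. We have not treated the rule that permanently deletes a community as soon as one of its sizes vanishes. Under that rule trajectories need not depend continuously on the initial state, which our proof requires.

The results also assert only that a suitable intervention exists. It starts from the exact equilibrium, depends on the parameters of the game, and may need very accurate timing. It would be useful to know how the required accuracy grows with $N$, and how much influence a small group retains in the presence of noise.

## Appendix A. Properties of the Utilities

Put $G(\ell)=W(D)-W(\ell)$ and $m_i=D-\ell_i$. Since $w(D)=0$ and $w'<0$, the function $G$ is convex and strictly decreasing. Moreover, there are $a_1,a_2>0$ with

$$a_1m_i\le w(\ell_i)\le a_2m_i,\qquad \tfrac12a_1m_i^2\le G(\ell_i)\le\tfrac12a_2m_i^2 . \tag{3}$$

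Define the *loss*

$$V(x)=\sum_{i=1}^N s_iG(\ell_i)=2L\,W(D)-\sum_{i=1}^N s_iW(\ell_i).$$

The right-hand side of (1) equals $-\nabla V$. We have $V\ge0$, with equality exactly when every active community has $\ell_i=D$.

Let $Z=\{z\in\mathbb R^N:\sum_i z_i=0\}$, and define $z(x)\in Z$ by

$$z_i(x)=\frac{s_i}{\rho}-\frac{m_i}{D-\rho}.$$

The first lemma shows that $z$ identifies the states with zero loss, and does not vanish below the loss of $x^0$.

**Lemma A.1.** a) We have $\|z(x)\|_1\le2N$, with equality if and only if $V(x)=0$. In that case $z(x)$ determines the sizes of $x$.

b) If $z(x)=0$, or if all $s_i$ are equal, then $V(x)\ge V(x^0)$.

*Proof.* The vector $z(x)$ is the difference of two non-negative vectors, each with sum $N$. Its norm is therefore at most $2N$, with equality exactly when they have disjoint supports, that is, when $V(x)=0$. They are then the positive and negative parts of $z(x)$. This proves a).

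In both cases of b), the sequences $s_i$ and $G(\ell_i)$ are similarly ordered. Chebyshev's sum inequality and Jensen's inequality give $V(x)\ge\rho\sum_iG(\ell_i)\ge N\rho\,G(\rho)=V(x^0)$. ∎

We call a state *uniform on* $A\subseteq\{1,\dots,N\}$ if $\ell_i=s_i=2L/|A|<D$ for $i\in A$, and all other communities are empty. Note that $|A|\ge2$, because $D<2L$.

**Lemma A.2.** Let $x$ be uniform on $A$, and put $r=2L/|A|$ and $\kappa=w(r)/(r|w'(r)|)>0$. For a unit vector $\xi\in Z$ supported on $A$, let $x_\epsilon(\xi)$ be the state with sizes $s_i+\epsilon\xi_i$ and $\ell_i+\epsilon\kappa\xi_i$, and with the same sums $\sum b_i$ and $\sum p_i$ as $x$. For all sufficiently small $\epsilon>0$ we have $V(x_\epsilon(\xi))<V(x)$ for every such $\xi$.

*Proof.* The first-order terms vanish because $\sum_i\xi_i=0$. Uniformly in $\xi$,

$$V(x)-V(x_\epsilon(\xi))=\epsilon^2\big[\kappa w(r)+\tfrac12r\kappa^2w'(r)\big]+O(\epsilon^3)=\tfrac12\kappa w(r)\epsilon^2+O(\epsilon^3).\qquad∎$$

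## Appendix B. Properties of the Boundary Dynamics

By the Karush–Kuhn–Tucker conditions for the projection, the velocity $v(x)$ has the form

$$\dot b_i=\tilde u_i-\tilde u_{i+1},\qquad \dot p_i=\tilde W_i-\tilde W_{i+1}, \tag{4}$$

where $\tilde u_i\ge u_i$ and $\tilde W_i\ge W_i$ are $N$-periodic in $i$. The inequality $\tilde u_i>u_i$ can hold only if $\ell_i=\dot\ell_i=0$, and $\tilde W_i>W_i$ only if $s_i=\dot s_i=0$. Since $\dot\ell_i=2\tilde u_i-\tilde u_{i-1}-\tilde u_{i+1}$, and likewise for $s_i$, in all cases

$$\dot\ell_i\le2u_i,\qquad \dot s_i\le2W_i . \tag{5}$$

In particular $\dot\ell_i\le0$ when $\ell_i=D$. Hence $v(x)$ is the projection of $-\nabla V(x)$ onto the tangent cone of $X$ at $x$.

We use the following known result [7, 14]. If a Lipschitz vector field on a closed convex polyhedron is projected onto the tangent cones, then the resulting equation has, from each initial point, a unique absolutely continuous solution on $[0,\infty)$ that satisfies it almost everywhere. The solution depends continuously on the initial point, uniformly on bounded time intervals. As $\nabla V$ is Lipschitz on $X$, we obtain a continuous semiflow $\varphi_t$.

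**Lemma B.1.** Along a trajectory, $\sum b_i$ and $\sum p_i$ are constant, $\dot V=-|v|^2$ almost everywhere, and an empty community stays empty.

*Proof.* The first claim follows by summing (4). The second holds because a projection onto a convex cone satisfies $\langle-\nabla V,v\rangle=|v|^2$. By (5) we have $\dot\ell_i+\dot s_i\le2w(0)(\ell_i+s_i)$, so Gronwall's inequality gives the third. ∎

**Lemma B.2.** If $v(x)=0$, then $V(x)=0$ or $x$ is uniform on some set $A$.

*Proof.* By (4), neither $\tilde u_i$ nor $\tilde W_i$ depends on $i$. Let $A$ be the set of active communities. On $A$ we have $W_i=\tilde W_i$, so these communities have a common width. If it is $D$, then $V(x)=0$.

Otherwise the common value of the $\tilde u_i$ is positive. For $i\notin A$ we have $u_i=0<\tilde u_i$, and hence $\ell_i=0$. The common width is therefore $2L/|A|$. On $A$ we then have $u_i=\tilde u_i$, so the $s_i$ are equal as well. ∎

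The next lemma shows that a state with small loss cannot move far.

**Lemma B.3.** There are $V_0,B>0$ such that if $V(x)<V_0$, then the trajectory from $x$ has length at most $B\,V(x)^{1/3}$ and converges to a state with zero loss.

*Proof.* Fix a state and put $Q=|v|+V$. The implied constants below do not depend on the state. By (4), any two of the $\tilde u_i$ differ by at most $\sqrt N|v|$, and so do any two of the $\tilde W_i$. Let $i$ be active.

Choose $j$ with $s_j\ge\rho$. Then $G(\ell_j)\le V/\rho$. Since $i$ and $j$ are both active, $|W_i-W_j|\le\sqrt N|v|$. By (3) it follows that $m_i^2=O(Q)$.

We claim that also $s_im_i=O(Q)$. Let $P=\{j:\ell_j>0\}$. The sum $\sum_{j\in P}m_j=|P|D-2L$ takes finitely many values, so it is either zero or at least a fixed $\theta>0$.

- If it is zero, then $m_i\in\{0,D\}$, and $s_im_i\le2Lm_i^2/D=O(Q)$.
- Otherwise some $j\in P$ has $m_j\ge\theta/N$. Then $\tilde u_j=u_j=O(s_jm_j^2)=O(V)$, and $a_1s_im_i\le\tilde u_i\le\tilde u_j+\sqrt N|v|=O(Q)$.

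Multiplying the bounds on $s_im_i$ and $m_i$, and summing over active $i$, gives $V=O\big((|v|+V)^{3/2}\big)$. Hence there are $V_0,\beta>0$ such that $|v|\ge\beta V^{2/3}$ whenever $V<V_0$. While $0<V<V_0$, Lemma B.1 gives

$$-\frac{d}{dt}V^{1/3}=\frac{|v|^2}{3V^{2/3}}\ge\frac\beta3|v|\qquad\text{and}\qquad \dot V\le-\beta^2V^{4/3}.$$

If $V$ reaches zero, the trajectory stops. The lemma follows with $B=3/\beta$. ∎

**Lemma B.4.** Every trajectory converges, either to a state with zero loss or to a uniform state. The set $\Omega=\{x:V(\varphi_\infty(x))=0\}$ is open in $X$. If $x_n\to x\in\Omega$ and $t_n\to\infty$, where $t_n=\infty$ is allowed, then $\varphi_{t_n}(x_n)\to\varphi_\infty(x)$.

*Proof.* By Lemma B.1 a trajectory is bounded. Its set of limit points is connected and forward invariant, and $V$ is constant on it. So $v=0$ on this set. If the constant is zero, Lemma B.3 gives convergence. Otherwise Lemma B.2 and the two conserved sums leave finitely many possible limit points, and connectedness gives convergence.

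By Lemma B.3, $x\in\Omega$ exactly when $V(\varphi_T(x))<V_0$ for some $T$. This is an open condition. For such a $T$ and large $n$,

$$|\varphi_{t_n}(x_n)-\varphi_\infty(x)|\le B\,V(\varphi_T(x_n))^{1/3}+|\varphi_T(x_n)-\varphi_T(x)|+B\,V(\varphi_T(x))^{1/3}.$$

Let $n\to\infty$ and then $T\to\infty$. ∎

The last lemma controls the trajectories that pass near a uniform state.

**Lemma B.5.** Suppose that $\varphi_\infty(x)$ is uniform on $A$. Then there are a time $T$ and a neighborhood of $x$ such that, on every trajectory starting in this neighborhood, all communities outside $A$ are empty for $t\ge T$.

*Proof.* Put $\bar x=\varphi_\infty(x)$. Choose $\beta>0$ and a neighborhood $U$ of $\bar x$ on which $\ell_a,s_a>0$, $u_a-u_j\ge N\beta$ and $W_a-W_j\ge N\beta$ for all $a\in A$ and $j\notin A$. Let $a$ and $a'>a+1$ be consecutive elements of $A+N\mathbb Z$. The communities between them have total sizes $b_{a'-1}-b_a$ and $p_{a'-1}-p_a$.

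Consider a state in $U$ with $b_{a'-1}-b_a>0$. Some $j$ with $a<j<a'$ has $\tilde u_j=u_j$, and we take the smallest one. For $a<i<j$ we have $\dot\ell_i=0$. So the velocities $\dot b_a,\dots,\dot b_{j-1}$ are equal, and by (4) their sum is $u_a-u_j$. Hence $\dot b_a\ge\beta$. By symmetry $\dot b_{a'-1}\le-\beta$. The same argument applies to the producers. Within $U$, each of the two totals therefore decreases at rate at least $2\beta$ while it is positive.

The flow fixes $\bar x$. A trajectory that starts close enough to $\bar x$ thus stays in $U$ for one unit of time, and begins with all these totals below $\beta$. At time 1 they are zero, and by Lemma B.1 they remain zero. By continuity, all trajectories that start near $x$ are this close to $\bar x$ at a common finite time. ∎

## Appendix C. Proof of Proposition 1

If $V(x^*)=0$ and $x$ is near $x^*$, Lemma B.3 gives $|\varphi_t(x)-x^*|\le|x-x^*|+B\,V(x)^{1/3}$ for all $t$. So $x^*$ is stable.

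Conversely, a stable state $x^*$ is fixed by the flow. If $V(x^*)>0$, then $x^*$ is uniform by Lemma B.2. Lemma A.2 gives states arbitrarily close to $x^*$ with smaller loss, and their limits also have smaller loss. By Lemma B.4 the loss of a limit takes only finitely many values. These limits are therefore bounded away from $x^*$, which contradicts stability. ∎

## Appendix D. Proof of Proposition 2

Condition (2) is necessary by Lemma B.1. Let $x^*$ be a stable state that satisfies (2). Let $J$ be its set of active communities, and put $k=|J|$. Then $kD\le2L<ND$.

Let $S$ be the unit sphere of $Z$. Apply Lemma A.2 at $x^0$ with an arbitrarily small fixed $\epsilon$, and write $x(\xi)=x_\epsilon(\xi)$ for $\xi\in S$. These states satisfy (2). It therefore suffices to find $\xi$ such that $\varphi_\infty(x(\xi))$ has the sizes of $x^*$. We have

$$V(\varphi_t(x(\xi)))<V(x^0),\qquad 0\le t\le\infty . \tag{6}$$

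In particular, if $x(\xi)\notin\Omega$, then its limit is uniform on a proper subset of $\{1,\dots,N\}$. We will use the fact that a continuous map $S\to S$ that is homotopic to the identity is onto. For $N=2$ the sphere has two points, and such a map is the identity.

**Case 1: $kD<2L$.** We first approximate $x^*$ by stable states without empty communities. Keep all $s_i^*$, keep $\ell_i^*=D$ for $i\in J$, and for $i\notin J$ replace $\ell_i^*$ by

$$\Big(1-\frac1n\Big)\ell_i^*+\frac1n\cdot\frac{2L-kD}{N-k}\in(0,D].$$

Let $z^n$ be the value of $z$ for these sizes. Then $z^n\to z(x^*)$ and $\|z^n\|_1=2N$. Also $z_i^n>-D/(D-\rho)$ for all $i$.

By (6) and Lemma A.1 b), the maps

$$\xi\longmapsto\frac{z(\varphi_t(x(\xi)))}{|z(\varphi_t(x(\xi)))|},\qquad 0\le t<\infty,$$

are well defined, and they form a homotopy of maps $S\to S$. The map for $t=0$ is the identity, since

$$z(x(\xi))=\epsilon\Big(\frac1\rho+\frac{\kappa}{D-\rho}\Big)\xi .$$

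So the map for $t=n$ is onto, and there are $\xi_n\in S$ and $r_n>0$ with

$$z(\varphi_n(x(\xi_n)))=r_nz^n . \tag{7}$$

Lemma A.1 a) gives $r_n\le1$. Every coordinate in (7) is thus larger than $-D/(D-\rho)$, which is the value of $z_i$ for an empty community. Hence $\varphi_n(x(\xi_n))$ has no empty community.

Pass to a subsequence with $\xi_n\to\xi$ and $r_n\to r$. If $x(\xi)\notin\Omega$, then by Lemma B.5 the state $\varphi_n(x(\xi_n))$ has an empty community for large $n$, a contradiction. So $x(\xi)\in\Omega$, and Lemma B.4 and (7) give

$$z(\varphi_\infty(x(\xi)))=r\,z(x^*).$$

Both states have zero loss. By Lemma A.1 a) we have $r=1$, and the two states have the same sizes.

**Case 2: $kD=2L$.** Here all communities outside $J$ are empty in $x^*$, and we need a different map. Write $s(t,\xi)$ for the vector of producer masses of $\varphi_t(x(\xi))$, and define

$$\zeta_i^n(\xi)=\begin{cases}s_i(n,\xi)/s_i^*,&i\in J,\\[2pt] s_i(n,\xi)+\dfrac1n\displaystyle\int_0^n s_i(t,\xi)\,dt,&i\notin J.\end{cases}$$

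For a non-constant vector $\zeta\in\mathbb R^N$, let $\pi(\zeta)\in S$ be its normalized orthogonal projection onto $Z$. By (6) and Lemma A.1 b), $s(t,\xi)$ is never a constant vector. Also $\pi(s(0,\xi))=\xi$. So $\pi(s(n,\cdot))$ is homotopic to the identity. We show that the same holds for $\pi\circ\zeta^n$ when $n$ is large.

For each $\eta>0$ there is a time $T_\eta$ such that every $\xi\in S$ has an index $i$ with $s_i(t,\xi)\le\eta$ for all $t\ge T_\eta$. By compactness it suffices to check this near each $\xi$. If $x(\xi)\notin\Omega$, it follows from Lemma B.5. If $x(\xi)\in\Omega$, it follows from Lemma B.4, because $ND>2L$ forces the limit to have an inactive community.

For $n\ge T_\eta$, every vector on the segment from $s(n,\xi)$ to $\zeta^n(\xi)$ therefore has a coordinate of size $O(\eta+T_\eta/n)$, uniformly in $\xi$. It also has a coordinate of at least $\rho\min\{1,1/(2L)\}$, since some $s_j(n,\xi)\ge\rho$. If we take $\eta$ small and then $n$ large, no vector on the segment is constant. This gives the required homotopy.

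Hence $\pi\circ\zeta^n$ takes the value $\pi(\mathbf 1_J)$, where $\mathbf 1_J$ is the indicator vector of $J$. That is, there are $\xi_n\in S$ and numbers $\alpha_n>\alpha_n'\ge0$ with

$$\zeta_i^n(\xi_n)=\alpha_n\quad(i\in J),\qquad \zeta_i^n(\xi_n)=\alpha_n'\quad(i\notin J). \tag{8}$$

Pass to a subsequence with $\xi_n\to\xi$.

Suppose that $\varphi_\infty(x(\xi))$ is uniform on $A$, and take $i\notin A$. By Lemma B.5 we have $s_i(t,\xi_n)=0$ for $t\ge T$ and large $n$. Since $\alpha_n>0$, this forces $i\notin J$, and so $n\alpha_n'\le2LT$. By (8), every $j\notin J$ then satisfies $\int_0^ns_j(t,\xi_n)\,dt\le2LT$. Passing to the limit on bounded time intervals gives $\int_0^\infty s_j(t,\xi)\,dt\le 2LT$, so $j\notin A$. Thus $A\subseteq J$ and $2L/|A|\ge D$, which contradicts the definition of a uniform state.

Therefore $x(\xi)\in\Omega$. Let $s^\infty$ be the producer masses of its limit. By Lemma B.4 and bounded convergence, $\zeta_i^n(\xi_n)$ tends to $s_i^\infty/s_i^*$ for $i\in J$, and to $2s_i^\infty$ for $i\notin J$. Some $s_i^\infty$ is zero, so the smallest coordinate $\alpha_n'$ tends to zero. By (8), $s^\infty$ vanishes outside $J$ and is proportional to $s^*$ on $J$. Both vectors sum to $2L$, so $s^\infty=s^*$. As the limit has zero loss, its communities in $J$ have width $D$. Since $kD=2L$, all others have width zero. ∎

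## Appendix E. Proof of Proposition 3

A stable state with structure $\mathcal C$ divides the circle into $N$ consecutive arcs with lengths in $[0,D]$, of which $k$ are the arcs of $\mathcal C$. A gap of length $\gamma_j$ needs $\lceil\gamma_j/D\rceil$ arcs, and arcs of length zero can be added freely. So such a division exists exactly when $N\ge n(\mathcal C)$.

Translating all $p_i$ leaves the structure unchanged, so the second condition in (2) can always be met. Shifting all indices by one also leaves it unchanged, and changes $\sum b_i$ by $2L$. By Proposition 2, $\mathcal C$ is reachable if and only if the $N$ cut points of some such division sum to $\sum b_i^0$ modulo $2L$.

a) A rotation by $r$ changes this sum by $Nr$. The rotations with $|r|\le L/N$ produce every residue.

b) Start from a division with $n(\mathcal C)$ cut points, and place the other $N-n(\mathcal C)$ at one common point of the given gap. As this point crosses the gap, the sum sweeps an interval of length $(N-n(\mathcal C))\gamma\ge2L$.

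c) Put $\mu=L/l_d^*=2L/D$, so that $1<\mu<N$. If $k=\mu$, then $n(\mathcal C)=\mu<N$. Otherwise $k\le\lceil\mu\rceil-1$, and

$$\sum_j\lceil\gamma_j/D\rceil<\sum_j(\gamma_j/D+1)=\mu .$$

Hence $n(\mathcal C)\le2\lceil\mu\rceil-2$. Equality holds when $k=\lceil\mu\rceil-1$ and all gaps are positive, so the criterion follows from a). If $L_C\le l_d^*/2$, then $N\ge2\mu>2\lceil\mu\rceil-2$.

d) If the $k$ arcs are adjacent, then $n(\mathcal C)=k+\lceil\mu-k\rceil=\lceil\mu\rceil\le N$. ∎

## Appendix F. Proof of Proposition 4

The velocities in (1) are bounded on $X$, so an $\epsilon$-intervention ends within $O(\epsilon)$ of $x^0$. This proves the "if" part. For the converse, fix $\epsilon>0$. It suffices to show that the states $x(\epsilon)$ produced by $\epsilon$-interventions contain a neighborhood of $x^0$.

**The controlled equation.** Let $y=(y^b,y^p)\in\mathbb R^{2(N-1)}$ be the displacements of the boundaries $1,\dots,N-1$ from $x^0$. Let $e_j$ be the unit vector of the coordinate $y_j^b$. The value $\delta_s$ enters (1) only through $s_1=\rho+y_1^p-\delta_s$ and $s_N=\rho+\delta_s-y_{N-1}^p$. Hence

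$$\dot y=F_0(y,\delta_d)+\delta_sF_1(y,\delta_d),$$

where $F_0$ is $C^2$ near the origin, $F_0(0,0)=0$, and

$$F_1(y,\delta_d)=-w(\rho+y_1^b-\delta_d)\,e_1-w(\rho+\delta_d-y_{N-1}^b)\,e_{N-1}.$$

Put $K=w(\rho)>0$ and $M=-\rho w'(\rho)>0$. With all functions evaluated at the origin, define

$$h_0=\partial_{\delta_d}F_0,\qquad h_1=F_1=-K(e_1+e_{N-1}),\qquad h_2=\partial_{\delta_d}F_1=w'(\rho)(e_1-e_{N-1}).$$

There are constants with $e_1=\theta_1h_1+\theta_2h_2$, also when $N=2$. Linearizing (1) gives

$$\mathsf A=\partial_yF_0(0,0)=H\otimes\Lambda,\qquad H=\begin{pmatrix}-M&K\\K&0\end{pmatrix},$$

where $\Lambda$ is the tridiagonal matrix of order $N-1$ with $2$ on the diagonal and $-1$ next to it.

**A linear control problem.** The symmetric matrix $H$ has eigenvalues $\lambda_-<0<\lambda_+$. Its eigenvectors have non-zero first entries, because $K\ne0$. The matrix $\Lambda$ has distinct positive eigenvalues. Its eigenvectors $(\sin(\pi jr/N))_j$, for $1\le r<N$, also have non-zero first entries. So $\mathsf A$ is symmetric with distinct eigenvalues, and none of its eigenvectors is orthogonal to $e_1$.

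It follows that $\langle e_1,e^{\mathsf At}q\rangle$ vanishes identically on $[0,\epsilon]$ only for $q=0$. Thus $\Gamma=\int_0^\epsilon e^{\mathsf At}e_1e_1^{\top}e^{\mathsf At}\,dt$ is invertible. For $|q|\le1$ put

$$\omega_q(t)=\langle e_1,e^{\mathsf A(\epsilon-t)}\Gamma^{-1}q\rangle,\qquad Y_q(t)=\int_0^te^{\mathsf A(t-\tau)}e_1\,\omega_q(\tau)\,d\tau .$$

Then $Y_q(\epsilon)=q$. Let $R=1+\max_{q,t}|Y_q(t)|$.

**The intervention.** For small $\eta>0$ let $\sigma(t)=(-1)^{\lfloor t/\eta^3\rfloor}$, and for $t<\epsilon$ set

$$\delta_d(t)=\eta^2\sigma(t),\qquad \delta_s(t)=\big(\eta\,\theta_2\,\sigma(t)+\eta^3\theta_1\big)\,\omega_q(t).$$

The following estimates are uniform in $q$ and $t$. Since $\sigma^2=1$, we have $\delta_d\delta_s=\eta^3\theta_2\omega_q+O(\eta^5)$. As long as $|y|\le R\eta^3$, Taylor's theorem gives

$$\begin{aligned}\dot y&=\mathsf Ay+\delta_dh_0+\delta_sh_1+\delta_d\delta_sh_2+O(\eta^4)\\&=\mathsf Ay+\eta^3\omega_qe_1+\sigma\big(\eta^2h_0+\eta\,\theta_2\,\omega_qh_1\big)+O(\eta^4).\end{aligned}$$

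The primitive $\int_0^t\sigma$ is bounded by $\eta^3$. The factor that multiplies $\sigma$ is $O(\eta)$, and so is its time derivative. After an integration by parts, the oscillating term therefore contributes $O(\eta^4)$ to the variation-of-constants formula. We obtain

$$y(t)=\eta^3Y_q(t)+O(\eta^4). \tag{9}$$

For small $\eta$ this keeps $|y|$ strictly below $R\eta^3$, so (9) holds on all of $[0,\epsilon]$. For small $\eta$ the functions $\delta_d$ and $\delta_s$ also meet the requirements of Definition 2.

Fix $\eta$ so small that the continuous map $\Psi(q)=\eta^{-3}y(\epsilon)$ satisfies $|\Psi(q)-q|\le1/2$ on the unit ball. If $|q'|\le1/2$, then $q\mapsto q'+q-\Psi(q)$ maps the unit ball into itself. Brouwer's theorem gives a $q$ with $\Psi(q)=q'$. So $y(\epsilon)$ takes every value of norm at most $\eta^3/2$. The two remaining coordinates of $x(\epsilon)$ are set by $\delta_d(\epsilon)$ and $\delta_s(\epsilon)$, which can be any small numbers. ∎

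## Appendix G. Proof of Proposition 5

Put $y=x-x^0\in\mathbb R^{2N}$. Near the origin, (1) reads $\dot y=\mathsf Ay+F(y)$, where $|F(y)|=O(|y|^2)$ and the derivative of $F$ is $O(|y|)$. Here $\mathsf A=H\otimes\Lambda_c$, with $H$ as in Appendix F and $\Lambda_c$ the Laplacian of the $N$-cycle, whose eigenvalues are $2-2\cos(2\pi j/N)$.

As $N$ is even, the largest eigenvalue $\nu=4\lambda_+$ of $\mathsf A$ is simple. Its unit eigenvector $\psi$ alternates in sign from one boundary to the next. Let $\nu'<\nu$ be the second largest eigenvalue. The exceptional hyperplane is $\psi^\perp$. Let $\langle\xi,\psi\rangle\ne0$, and assume without loss of generality that $|\xi|=1$.

Take $r>0$ small and $\epsilon<r$. Let $y(0)=\epsilon\xi$ and $T=\nu^{-1}\log(r/\epsilon)$. As long as $t\le T$ and $|y(\tau)|\le2\epsilon e^{\nu\tau}$ on $[0,t]$, variation of constants gives

$$|y(t)-\epsilon e^{\mathsf At}\xi|=O(\epsilon^2e^{2\nu t}).$$

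For small $r$ both bounds therefore persist up to time $T$. Every limit point $\bar y$ of $y(T)$, as $\epsilon\to0$, thus satisfies $\bar y=r\langle\xi,\psi\rangle\psi+O(r^2)$. If $r$ is fixed small enough, then

$$V(x^0+\bar y)-V(x^0)=-\tfrac12\nu r^2\langle\xi,\psi\rangle^2+O(r^3)<0 .$$

Let $\Theta$ shift the indices of $y$ by two. This map is orthogonal, commutes with the flow, and fixes $\psi$. So $\Delta=y-\Theta y$ is orthogonal to $\psi$, and on $[0,T]$ we have

$$\tfrac12\tfrac{d}{dt}|\Delta|^2\le(\nu'+O(r))\,|\Delta|^2 .$$

For small $r$ it follows that $|\Delta(T)|\le2\epsilon\,(r/\epsilon)^{(\nu'+O(r))/\nu}\to0$ as $\epsilon\to0$. Hence $\Theta\bar y=\bar y$.

The state $\bar x=\varphi_\infty(x^0+\bar y)$ therefore has 2-periodic sizes, and its loss is smaller than that of $x^0$. If it were uniform, it would be uniform on the even or on the odd indices. This would require $2\rho<D$, contrary to the hypothesis. So $V(\bar x)=0$ by Lemma B.4. Since $ND>2L$, exactly one parity class is active. It has $s_i=2\rho$ and $\ell_i=D$, while the other class has $s_i=0$ and $\ell_i=2\rho-D<D$.

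By Proposition 1, every stable state near $\bar x$ has the same active communities as $\bar x$. Consider a sequence $\epsilon\to0$ along which $y(T)\to\bar y$. By Lemma B.4, the states

$$\varphi_\infty(x^0+\epsilon\xi)=\varphi_\infty(x^0+y(T))$$

are eventually stable and converge to $\bar x$. Every sequence $\epsilon\to0$ has a subsequence of this kind, so the conclusion holds for all sufficiently small $\epsilon$. With $N/2$ active communities, the excluded fraction is $1-Nl_d^*/(2L)=1-l_d^*/(2L_C)$. ∎
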